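# CONDITIONS OF EXTREMUM AND THE LARGEST ORDER OF A STATIONARY POINT FOR SUMS OF THREE QUASI-HOMOGENEOUS FORMS IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

Nefedov showed how to decide whether a sum of two $A$-quasi-homogeneous forms in two variables, $A\in\mathbb N^2$, has a local minimum at the origin. We give a necessary and sufficient condition for sums of three forms and determine how degenerate the stationary point of such a sum can be. Except at a non-strict minimum, the least value of the polynomial at distance $r$ from the origin has order $r^\theta$ for some $\theta$. For every fixed $A$ we find the largest $\theta$ among sums of three forms of degree at most $d$, up to $O(d)$, both on the plane and on the non-negative quadrant. The maximum over all $A$ is $\frac9{16}d^2+O(d)$, and it is reached at $A=(1,2)$. For ordinary homogeneous forms the leading coefficient is $\frac12$ on the plane and $\frac59$ on the quadrant, whereas a strict minimum of a sum of two such forms has order at most $d$.

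## 1. INTRODUCTION

Let the origin be a stationary point of a real polynomial $p(x,y)$, with $p(0,0)=0$. In [1], [2] local minimality is studied by splitting $p$ into $A$-quasi-homogeneous forms and examining the real roots of their characteristic polynomials. For two forms this gives a complete answer [1, Section 6]. For three forms, Examples 5 and 6 of [1] contain cases that the root tests of that paper leave open. They are settled there by substituting polynomials $x(t),y(t)$ with undetermined coefficients and looking for a negative leading term $g_0t^\sigma$. It is natural to ask whether the complete answer extends to three forms, and how many orders of cancellation a third form can cause.

The first question has a short positive answer: one more sign must be checked (Section 3). The second is our main subject. We measure cancellation by the exponent $\theta$ with which the least value of $p$ at distance $r$ from the origin tends to zero. Exponents of this kind are used in [3]. At a strict minimum, $\theta$ is the Łojasiewicz exponent of $p$. When there is no minimum, every successful substitution has $\sigma\ge\theta$.

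For example, for even $n$ the polynomial

$$\begin{aligned}p={}&x^2(y^{2n}+2x^{2n}y^n+2x^{4n})-2x(y^{8n}+2x^{8n}y^{4n}-2x^{16n})\\&+y^{12n}(y^{2n}-2x^{2n}y^n+2x^{4n})\end{aligned}\tag{1.1}$$

is a sum of three $(1,2)$-quasi-homogeneous forms and has degree $d=16n+1$. We shall see that it has a strict minimum with $\theta>\frac9{16}d^2-d$, and that no sum of three forms has $\theta>\frac9{16}d^2+d$.

Let us recall the closest earlier results. For a strict minimum of any polynomial of degree $d$ in two variables, Gwoździewicz [4] proved $\theta\le(d-1)^2+1$. The standard example $(y-x^n)^2+y^{2n}$ has $\theta=d^2/2$ [5, Example 1], and it is a sum of two forms. Gusein-Zade and Nekhoroshev [6] constructed curves with a double point $z_1^2+z_2^{k+1}=0$, where $k\sim\frac{15}{28}d^2$. Their polynomial happens to be a sum of three forms. For arbitrary curves they bounded $k$ by $\frac34d^2+O(d)$, and Orevkov [7] raised the lower constant to $\frac7{12}$; see the survey [8].

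We do not improve these estimates for unrestricted polynomials. Our result closes the gap for sums of three forms, for every positive weight vector and with no restriction on the multiplicity of the point. To our knowledge, the sharp constants for this class were not known.

Several tools are borrowed. The sign test is the arithmetic-geometric mean criterion familiar from circuit polynomials [9]. Substituting monomials into a truncated square root is the device of [6], and minimizing over the boundary of a square follows [5]. The upper bound uses the argument of the Mason–Stothers theorem [10], [11]. The examples with constant $\frac59$ use the extremal polynomials for Davenport's inequality [12], whose existence is due to Stothers [10] and Zannier [13].

## 2. PROBLEM STATEMENT. THE MAIN RESULT

We keep the notation of [1]. The origin is $0_{(2)}$, the set of exponents of the terms of $p$ is $N_p$, and $\mathbb N_0^2$ is the set of pairs $A=(A_1,A_2)$ of coprime natural numbers. An *$A$-form of weight $B$* is a polynomial all of whose exponents satisfy $A_1\alpha+A_2\beta=B$. Throughout, $p(0,0)=0$, $p'(0,0)=0_{(2)}$, the ordinary degree of $p$ is at most $d$, and

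$$\rho=\min(A_1,A_2)/\max(A_1,A_2).$$

Let $K$ be the plane $\mathbb R^2$ or the quadrant $\mathbb R^2_+=\{x\ge0,\ y\ge0\}$, and put

$$m_K(r)=\min\{p(x,y)\mid (x,y)\in K,\ \max(|x|,|y|)=r\}.$$

This function is semialgebraic. Hence either it vanishes for all small $r$, which is the case of a non-strict minimum, or

$$m_K(r)=\mu r^\theta+o(r^\theta),\qquad \mu\ne0.$$

In the latter case we call $\theta=\theta_K(p)$ the *order* of the stationary point. If $\mu>0$, the point is a strict local minimum on $K$. If $\mu<0$, it is not a local minimum.

Denote by $\Theta_K^+(A,d)$ and $\Theta_K^-(A,d)$ the suprema of $\theta_K(p)$ over sums of at most three $A$-forms with $\mu>0$ and $\mu<0$, respectively. Put

$$c_{\mathbb R^2}(\rho)=\max\left\{\tfrac12,\ \tfrac94\rho(1-\rho)\right\},\qquad 
c_{\mathbb R^2_+}(\rho)=\max\left\{\tfrac12,\ \tfrac94\rho(1-\rho),\ \tfrac59\rho,\ \tfrac59(1-\rho)\right\}.$$

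**Theorem 1.** For every $A\in\mathbb N_0^2$ there is a constant $C(A)$ such that, for both sets $K$ and both signs,

$$c_K(\rho)d^2-C(A)d\ \le\ \Theta_K^\pm(A,d)\ \le\ c_K(\rho)d^2+d.$$

The upper bound holds for all $d\ge2$, and the lower bound for all sufficiently large $d$.

The two bounds are proved in Sections 4 and 5. The upper bound is uniform in $A$, and $c_K(\rho)\le c_K(\frac12)=\frac9{16}$. Thus we obtain

**Corollary 1.** For both sets $K$ and both signs, $\sup_A\Theta_K^\pm(A,d)=\frac9{16}d^2+O(d)$.

**Remark 1.** Let $K=\mathbb R^2$, and suppose that polynomials $x(t),y(t)$ of orders $\nu_1,\nu_2\ge1$ give $p(x(t),y(t))=g_0t^\sigma+o(t^\sigma)$ with $g_0<0$. Comparison with $m_K$ shows that $\sigma\ge\theta\min(\nu_1,\nu_2)$. So there are sums of three forms on which the substitution method of [1, Section 5] cannot succeed before order $\frac9{16}d^2-O(d)$, whatever polynomials are substituted.

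For fixed $A$, the quadratic growth of the order of a strict minimum first appears with the third form.

**Assertion 1.** If a sum of at most two $A$-forms has a strict local minimum on $K$ at $0_{(2)}$, then $\theta_K(p)\le d/\rho$.

**Proof.** Let $p=\varphi_1+\varphi_2$, with weights $B_1<B_2$; the case of one form is similar. On the compact set $\Sigma=\{(x_0,y_0)\in K\mid\max(|x_0|,|y_0|)=1\}$ we have $\varphi_1\ge0$, and $\varphi_2>0$ wherever $\varphi_1=0$. Hence there is $c>0$ such that $\varphi_1+\tau\varphi_2\ge c\tau$ on $\Sigma$ for small $\tau>0$.

A point of $K$ of small norm $r>0$ has the form $(t^{A_1}x_0,t^{A_2}y_0)$ with $(x_0,y_0)\in\Sigma$ and $r\le t^{\min(A_1,A_2)}$. At this point $p\ge ct^{B_2}$. It remains to note that $B_2\le d\max(A_1,A_2)$. ∎

## 3. A NECESSARY AND SUFFICIENT CONDITION IN THE CASE OF THREE FORMS

Let $p=\varphi_1+\varphi_2+\varphi_3$, where the $\varphi_i$ are non-zero $A$-forms of weights $B_1<B_2<B_3$. Write

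$$B_2-B_1=ae,\qquad B_3-B_2=be,\qquad a,b,e\in\mathbb N,\quad \mathrm{GCD}(a,b)=1.\tag{3.1}$$

Consider the four substitutions $(x,y)=(\pm t^{A_1},zt^{A_2})$ and $(x,y)=(zt^{A_1},\pm t^{A_2})$, where $t>0$. If $K=\mathbb R_+^2$, we allow only the plus signs and $z\ge0$. Each substitution gives

$$p=t^{B_1}\bigl(f_1(z)+\tau^af_2(z)+\tau^{a+b}f_3(z)\bigr),\qquad\tau=t^e,\tag{3.2}$$

with non-zero polynomials $f_i$. Put

$$D=\Bigl(\frac{-f_2}{a+b}\Bigr)^{a+b}-\Bigl(\frac{f_1}b\Bigr)^b\Bigl(\frac{f_3}a\Bigr)^a.$$

On each allowed side $z=z_0\pm\xi$, $\xi\to+0$, of a real root $z_0$ of $f_1$, write $f_i=c_i\xi^{k_i}+o(\xi^{k_i})$ with $c_i\ne0$.

**Theorem 2.** The point $0_{(2)}$ is a local minimum of $p$ on $K$ if and only if, for each allowed substitution, $f_1\ge0$ at all allowed $z$ and the following hold on each allowed side of each real root of $f_1$:

1) if $k_3<\min(k_1,k_2)$, then $c_3>0$;

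2) if $k_2<k_1$ and $c_2<0$, then $D\le0$ for small $\xi>0$.

**Proof.** Where $f_1,f_3>0$, the inequality of the means gives

$$f_1+\tau^{a+b}f_3\ge(a+b)\,\tau^a\bigl[(f_1/b)^b(f_3/a)^a\bigr]^{1/(a+b)},\tag{3.3}$$

with equality at $\tau^{a+b}=af_1/(bf_3)$.

**Necessity.** Letting $\tau\to0$ in (3.2) gives $f_1\ge0$. If 1) fails, the third term of (3.2) is negative and dominant along $\xi=\tau^{a+b+1}$.

Suppose that 1) holds and 2) fails. If $k_3\ge k_2$, the second term is negative and dominant along the same curve. If $k_3<k_2$, then $c_3>0$, and we choose the $\tau$ giving equality in (3.3). It tends to zero with $\xi$, because $k_1>k_3$. Since $D>0$, we get $p<0$.

**Sufficiency.** Every point of $K\setminus\{0_{(2)}\}$ near the origin arises from one of the substitutions with $|z|\le1$ and small $t$. By compactness and continuity, it is enough to show that (3.2) is non-negative for all small $\xi,\tau>0$ on each side of a root of $f_1$.

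Suppose that $k_2<k_1$ and $c_2<0$. Then $D\le0$ forces $k_3<k_2$, so $c_3>0$ by 1), and (3.3) gives $p\ge0$.

In the remaining cases, a negative term with index $i$ has $k_i\ge k_l$ for some $l<i$. It is therefore negligible in comparison with an earlier term as $\tau\to0$, uniformly in $\xi$. The first term is positive, so the sum is positive. ∎

**Example 1.** For $p=(x-y)^6-(x-y)^2x^5+x^8$ [1, Example 6], the substitution $(t,zt)$ gives $f_1=\xi^6$, $f_2=-\xi^2$, $f_3=1$ at $z_0=1$. Here $D=\xi^4/4-\xi^6>0$ for small $\xi$, so condition 2) fails. In the undecided case of [1, Example 5], the substitution $(t,zt^2)$ gives $(k_1,k_2,k_3)=(2,1,0)$ and $c_3=-0.01$ at $z_0=-1$, so condition 1) fails.

## 4. CONSTRUCTION OF POLYNOMIALS WITH A STATIONARY POINT OF LARGE ORDER

In this section $A$ is fixed, and we may assume $A_1\le A_2$. Constants in $O(\cdot)$ may depend on $A$. Let $(a,b)=(1,1)$; for $K=\mathbb R_+^2$ we also allow $(a,b)=(2,1)$ and $(1,2)$.

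We shall make the two terms of $D$ cancel to a high order. Call a triple of real polynomials $G_1,G_2,G_3$ in one variable $U$ *admissible* if $G_i(0)=1$, $G_1>0$ on $[0,\infty)$, and

$$G_1^bG_3^a-G_2^{a+b}=\kappa U^N+O(U^{N+1}),\qquad\kappa\ne0.$$

For an integer $\lambda\ge2$ put

$$\beta_1=2A_1\deg G_1,\qquad\beta_2=\beta_1+a\lambda,\qquad\beta_3=\beta_2+b\lambda,\qquad e=A_2\lambda-A_1,$$

$$p=b\,x^{a+b}y^{\beta_1}G_1(U)-(a+b)\,x^by^{\beta_2}G_2(U)+a\,y^{\beta_3}G_3(U),\qquad U=x^{2A_2}y^{-2A_1}.\tag{4.1}$$

**Assertion 2.** Let the triple be admissible, and let $\beta_i\ge2A_1\deg G_i$ for $i=2,3$. Then $p$ is a sum of three $A$-forms with a stationary point at $0_{(2)}$, the coefficient $\mu$ has the sign of $\kappa$, and

$$\deg p\le3+\max_i\bigl(\beta_i+2(A_2-A_1)\deg G_i\bigr),\qquad\theta_K(p)\ge\beta_3+2eN.$$

**Proof.** The three summands of (4.1) are polynomials and $A$-forms, and their weights satisfy (3.1). All their terms have degree at least 2. The bound on the degree is immediate.

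Choose $\delta>0$ so that $\frac12\le G_i\le2$ on $[0,\delta]$. By the choice of $\beta_1$, the first form is positive at all points of $K$ with $x\ne0$, including those with $y=0$. It has the least weight. By compactness, $p>0$ at all points of $K\setminus\{0_{(2)}\}$ near the origin with $x^{2A_2}\ge\delta y^{2A_1}$.

At the remaining points $y\ne0$ and $0\le U<\delta$. Putting $X=x/y^\lambda$, we have

$$p=y^{\beta_3}F,\qquad F=bG_1X^{a+b}-(a+b)G_2X^b+aG_3,\qquad U=X^{2A_2}y^{2e}.$$

Here $y^{\beta_3}>0$, since $\beta_3$ is even when $K=\mathbb R^2$. Negative $X$ occur only when $a=b=1$, and then $F>0$. So there is $C>1$ such that $F>0$ unless $C^{-1}\le X\le C$.

In this last range, near the origin, $\max(|x|,|y|)=|y|$. The inequality of the means gives

$$F\ge(a+b)X^b\bigl[(G_1^bG_3^a)^{1/(a+b)}-G_2\bigr]=\kappa X^bU^N(1+O(U)).$$

The right-hand side has the sign of $\kappa$ and is of exact order $|y|^{2eN}$. Equality holds when $X^{a+b}G_1(U)=G_3(U)$. By the implicit function theorem, this equation has a solution $X(y)\to1$ as $y\to0$. Thus $m_K(r)$ has the sign of $\kappa$ and is $O(r^{\beta_3+2eN})$. ∎

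**Example 2.** Take $A=(1,2)$, $a=b=1$, an even $n$, $\lambda=6n$ and $w=U^{n/2}$. Let

$$G_1=1+2w+2w^2,\qquad G_2=1+2w^4-2w^8,\qquad G_3=1-2w+2w^2.$$

Then $G_1G_3-G_2^2=8w^{12}-4w^{16}$, so $\kappa=8$ and $N=6n$. Formula (4.1) gives the polynomial (1.1). It has a strict minimum of order at least

$$14n+12n(12n-1)=\tfrac9{16}d^2-d+\tfrac7{16},\qquad d=16n+1.$$

For general $A$ we choose the degrees in fixed proportions.

**Assertion 3.** Let $h_1,h_2,h_3\ge0$ and $\varepsilon,\omega>0$. Put $s_1=\rho h_1$, $s_2=s_1+a\varepsilon$, $s_3=s_2+b\varepsilon$, and assume that

$$\rho h_i\le s_i\le1-(1-\rho)h_i,\qquad i=1,2,3.\tag{4.2}$$

Suppose that for all large $d$ and for either sign of $\kappa$ there is an admissible triple with

$$2A_2\deg G_i=h_id+O(1),\qquad 2A_2N=\omega d+O(1).$$

Then $\Theta_K^\pm(A,d)\ge\varepsilon\omega d^2-O(d)$.

**Proof.** Take $\lambda=\lceil\varepsilon d\rceil+C$ with a large integer constant $C$. By the left inequalities in (4.2), Assertion 2 applies. We have $\beta_i=s_id+O(1)$, so the right inequalities give $\deg p\le d+O(1)$. Also $2eN=\varepsilon\omega d^2+O(d)$. It remains to decrease $d$ by a constant. ∎

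We use three families of admissible triples. Both signs of $\kappa$ occur in each.

*Family 1* $(a=b=1)$. In the identity

$$1+z-\bigl(1+\tfrac z2-\tfrac{z^2}8\bigr)^2=\tfrac{z^3}8-\tfrac{z^4}{64}$$

put $z=\pm U^{2n}$. Take $G_2=1+z/2-z^2/8$ and $G_1G_3=1+z$. The polynomial $1\pm U^{2n}$ has at least $n-1$ pairs of non-real roots, so a positive factor $G_1$ can be chosen of any even degree up to $2n-2$. Here $\deg G_2=4n$, $N=6n$ and $\kappa=\pm\frac18$. This family realizes all proportions with $h_1+h_3=h_2/2$ and $\omega=3h_2/2$.

*Family 2* $(a=b=1)$. Let $n\ge3$ be odd. Let $T(z)$ be the Taylor polynomial of degree $n$ of $\sqrt{1+z}$, and let $t_n$ be its leading coefficient. Then

$$T^2=1+z+z^{n+1}W(z),\qquad\deg W=n-1.$$

The derivative of order $n+1$ of $\sqrt{1+z}$ is negative. Hence $W(0)>0$, and $T>\sqrt{1+z}$ for $z\ge-1$, $z\ne0$. For $z<-1$ the inequality $T^2>1+z$ is trivial. So $W>0$ on $\mathbb R$.

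Put $z=\pm1/U$, and take

$$G_2=\frac{T(z)}{t_nz^n},\qquad G_1G_3=\frac{W(z)}{t_n^2z^{n-1}}.$$

The second polynomial in $U$ is a product of positive quadratic factors, which we distribute between $G_1$ and $G_3$ at will. We have

$$G_1G_3-G_2^2=-t_n^{-2}(\pm U^{2n-1}+U^{2n}).$$

This family realizes all proportions with $h_1+h_3=h_2$ and $\omega=2h_2$.

For the third family we need a real form of the theorem of Stothers and Zannier. We recall the standard argument.

**Lemma 1.** For every even $n\ge2$ there are real monic polynomials $f,g$ of degrees $2n,3n$ with $\deg(f^3-g^2)=n+1$.

**Proof.** Draw a plane tree with $n+1$ leaves and $n-1$ vertices of degree 3, symmetric about the real axis. For instance, join a vertex on the axis to one leaf on the axis and to two mirror-image binary trees with $n/2$ leaves each. Attach a small loop to each leaf, keeping the symmetry. The resulting map has $2n$ vertices of degree 3, $3n$ edges, $n+1$ faces of degree 1, and one face of degree $5n-1$.

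By the Riemann existence theorem (see [14, Chapter 2]), this map comes from a rational function $\Phi$ of degree $6n$. The function $\Phi$ has triple zeros at the vertices, and $\Phi-1$ has double zeros at the midpoints of the edges. Each face contains one pole, whose order is the degree of that face.

The underlying branched covering can be chosen to carry the reflection to complex conjugation. The reflection is then an antiholomorphic involution with fixed points, so $\Phi$ is real in a suitable coordinate. Its only multiple pole is real, and we move it to infinity. Then $\Phi=f^3/k$ and $\Phi-1=g^2/k$, where $f,g$ are real and monic and $\deg k=n+1$. ∎

*Family 3* $(a+b=3)$. Take $f,g$ from Lemma 1. Since $n$ is even, the change $z\mapsto-z$ keeps $f,g$ monic and reverses the leading coefficient of $f^3-g^2$. After a translation of $z$ we also have $g>0$ on $[0,\infty)$. Put

$$G_2=U^{2n}f(1/U),\qquad G=U^{3n}g(1/U).$$

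Choosing the translation large enough, we have $f(0)\ne0$, so these polynomials have degrees $2n$ and $3n$. Moreover $G^2-G_2^3=\kappa U^{5n-1}+\dots$ with $\kappa\neq0$. Take $(G_1,G_3)=(1,G)$ if $(a,b)=(2,1)$, and $(G_1,G_3)=(G,1)$ if $(a,b)=(1,2)$.

**Proof of the lower bound in Theorem 1.** Apply Assertion 3 to the rows of the following table, where $\bar\rho=1-\rho$. Condition (4.2) is checked by substitution.

| Family | Range | $(a,b)$ | $(h_1,h_2,h_3)$ | $\varepsilon$ | $\omega$ | $\varepsilon\omega$ |
|---|---|---|---|---|---|---|
| 1 | $\frac13<\rho<\frac23$ | $(1,1)$ | $(\frac{3\rho-1}2,\,1,\,\frac{2-3\rho}2)$ | $\frac32\rho\bar\rho$ | $\frac32$ | $\frac94\rho\bar\rho$ |
| 2 | $\rho\ge\frac12$ | $(1,1)$ | $(\frac{\bar\rho}{2\rho},\,\frac1{2\rho},\,\frac12)$ | $\frac\rho2$ | $\frac1\rho$ | $\frac12$ |
| 2 | $\rho\le\frac12$ | $(1,1)$ | $(\frac12,\,\frac1{2\bar\rho},\,\frac\rho{2\bar\rho})$ | $\frac{\bar\rho}2$ | $\frac1{\bar\rho}$ | $\frac12$ |
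| 3 | all $\rho$ | $(2,1)$ | $(0,\,\frac23,\,1)$ | $\frac\rho3$ | $\frac53$ | $\frac59\rho$ |
| 3 | $\rho<1$ | $(1,2)$ | $(1,\,\frac23,\,0)$ | $\frac{\bar\rho}3$ | $\frac53$ | $\frac59\bar\rho$ |

The first three rows apply to both sets $K$, and the last two to the quadrant. Outside the range of the first row we have $\frac94\rho\bar\rho\le\frac12$. So $c_K(\rho)$ is reached in every case. ∎

## 5. THE UPPER BOUND FOR THE ORDER

We shall reduce the bound to an inequality for three parallel chords of a triangle, and we prove that inequality first. For $0\le s\le1$ put

$$h(s)=\min\Bigl\{\frac s\rho,\ \frac{1-s}{1-\rho}\Bigr\},$$

with $h(s)=s$ when $\rho=1$.

**Lemma 2.** Let $a,b\in\mathbb N$, $\varepsilon>0$, $s_1\ge0$, $s_2=s_1+a\varepsilon$ and $s_3=s_2+b\varepsilon\le1$. Put $S=\varepsilon\sum_ih(s_i)$.

1) If $a=b=1$, then $\min\{S,\,2\varepsilon h(s_2)\}\le\max\{\frac12,\frac94\rho(1-\rho)\}$.

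2) If $a+b=3$, then $S\le\max\{\frac12,\frac59\rho,\frac59(1-\rho)\}$.

3) If $a+b\ge4$, then $S\le\frac12$.

**Proof.** If $s_2>\rho$, replace $\rho$ by $1-\rho$ and $s_i$ by $1-s_{4-i}$, and interchange $a$ and $b$. So we may assume $s_2\le\rho$.

Let $a=b=1$ and $s=s_2$. If $\varepsilon\le\rho(1-s)$, which always holds for $\rho=1$, then $2\varepsilon h(s)\le2s(1-s)\le\frac12$. Otherwise $s$ lies between $s_*=1-\varepsilon/\rho$ and $\rho$, and

$$S\le\varepsilon\Bigl(\frac{2s-\varepsilon}\rho+\frac{1-s-\varepsilon}{1-\rho}\Bigr).$$

The right-hand side is affine in $s$. At $s=s_*$ it equals $2s_*(1-s_*)\le\frac12$. At $s=\rho$ it equals $\varepsilon\bigl(3-\frac\varepsilon{\rho(1-\rho)}\bigr)\le\frac94\rho(1-\rho)$. This proves 1).

Now let $a+b\ge3$, and put

$$S_0=\varepsilon\Bigl(3-\frac{(a+2b)\varepsilon}\rho\Bigr)\le\frac{9\rho}{4(a+2b)}.$$

If $s_3\le\rho$, then $S\le S_0$. Otherwise $0<s_3-\rho\le b\varepsilon$, and

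$$S=S_0+\varepsilon(s_3-\rho)\Bigl(\frac2\rho-\frac1{1-\rho}\Bigr).\tag{5.1}$$

This expression is affine in $s_3$. At $s_3-\rho=b\varepsilon$ it equals

$$\varepsilon\Bigl(3-\Bigl(\frac a\rho+\frac b{1-\rho}\Bigr)\varepsilon\Bigr)\le\frac9{4(\sqrt a+\sqrt b)^2}<\frac12.$$

Hence $S\le\max\{S_0,\frac12\}$ in all cases. This gives $S\le\frac12$ unless $(a,b)=(2,1)$ and $\rho>\frac89$.

Consider that last case. If $\varepsilon\le\rho/3$, then $S_0\le\frac59\rho$. If $\varepsilon=\rho/3+\delta$ with $\delta>0$, then $s_3-\rho\ge3\delta$, and the last factor in (5.1) is at most $-6$. Therefore $S\le(\frac\rho3+\delta)(\frac53-18\delta)\le\frac59\rho$. ∎

**Proof of the upper bound in Theorem 1.** Let $p=\sum\varphi_i$ be a sum of at most three non-zero $A$-forms with increasing weights $B_i$, and let $\theta=\theta_K(p)$.

**Step 1. The curve of minimum points.** By semialgebraic choice [15], the minimum $m_K(r)$ is attained, for small $r$, on a curve $\gamma(r)$ given by convergent Puiseux series. We may interchange the variables, which does not affect $\rho$. On the plane we may also change the sign of $x$. So we can take $\gamma(r)=(r,y(r))$.

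If $y(r)\equiv0$ or $y(r)\equiv\pm r$, then $\theta\le d$. Otherwise $0<|y(r)|<r$ for small $r$, and therefore $p_y(\gamma(r))\equiv0$.

Write $\operatorname{ord}f$ for the order in $r$ of $f(\gamma(r))$, and let $\lambda=\operatorname{ord}y\ge1$. On the curve we have $xp_x=r\,m_K'(r)$. Euler's identity $A_1xp_x+A_2yp_y=\sum B_i\varphi_i$ now gives

$$\operatorname{ord}\sum\varphi_i=\operatorname{ord}\sum B_i\varphi_i=\theta.\tag{5.2}$$

Let $j$ be the least exponent of $y$ in $p$, and let $d'=d-j$. Then $N_p$ lies in the triangle

$$\Delta=\{(\alpha,\beta)\mid\alpha\ge0,\ \beta\ge j,\ \alpha+\beta\le d\}.$$

Put $w_0=\min\{\alpha+\lambda\beta\mid(\alpha,\beta)\in N_p\}$, so that $w_0\le d'+\lambda j$. If this minimum is attained at one point only, then $p_y(\gamma)\equiv0$ forces $\beta=0$ at that point, and $w_0\le d$. If it is attained at two points whose second coordinates differ by at least $n\ge1$, then $\lambda n\le d'$, and

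$$w_0\le d'+jd'/n.\tag{5.3}$$

In particular, we always have $w_0\le d+d^2/4$.

As in [1], write $\varphi_i=x^{\alpha_i}y^{\beta_i}g_i(u)$, where $u=x^{-A_2}y^{A_1}$ and $g_i(0)\ne0$. Put $\ell_i=\deg g_i$, so that $\alpha_i\ge\ell_iA_2$. Let $u_0\in\mathbb R\cup\{\infty\}$ be the limit of $u$ along $\gamma$. There are two cases.

*Case I: $\lambda=A_2/A_1$.* Then $A_1\le A_2$, $u_0\ne0,\infty$, and $w_0=B_1/A_1$. Let $k_i\ge0$ be the multiplicity of $u_0$ as a root of $g_i$, and let $\eta=\operatorname{ord}(u-u_0)\in(0,\infty]$. With the convention $0\cdot\infty=0$,

$$\operatorname{ord}\varphi_i=B_i/A_1+k_i\eta.\tag{5.4}$$

*Case II: $\lambda\ne A_2/A_1$.* Then $u_0\in\{0,\infty\}$, and the local parameter $u^{\pm1}$ at $u_0$ has order $\eta=|A_1\lambda-A_2|$. Each $\varphi_i$ has exactly one term of least order; denote its exponent by $Q_i$. Consequently $\min_i\operatorname{ord}\varphi_i=w_0$.

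In both cases put $w=\min_i\operatorname{ord}\varphi_i\le\theta$.

**Step 2. If $w=\theta$, then $\theta\le d^2/2+d$.** In Case II, and in Case I with $k_1=0$, we have $\theta=w_0$, and the claim follows from Step 1.

Consider Case I with $k_1\ge1$. We have

$$y\,\partial_y\varphi_i=x^{\alpha_i}y^{\beta_i}\bigl(\beta_ig_i+A_1ug_i'\bigr).$$

The order of this expression is always at least $B_i/A_1$, and it equals $B_i/A_1+(k_i-1)\eta$ when $k_i\ge1$. These expressions add up to zero on $\gamma$, so $k_1=1$ is impossible. Thus $k_1\ge2$, whence $2A_2\le\alpha_1\le d$.

If $\theta=\operatorname{ord}\varphi_i$ for some $i$ with $k_i=0$, then $\theta=B_i/A_1\le A_2d\le d^2/2$.

Otherwise $\eta<\infty$. The order of $y\,\partial_y\varphi_i$ is then $\theta-\eta$ when $\operatorname{ord}\varphi_i=\theta$, and is larger for the other indices. Hence $\operatorname{ord}\varphi_i=\operatorname{ord}\varphi_l=\theta$ for some $i<l$. Put $k=k_l\ge1$. By (5.4), $k_i\ge k+1$ and $A_1\eta\le B_l-B_i$. From $\alpha_i\ge(k+1)A_2$ and $\alpha_l\ge kA_2$ we get

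$$B_i\ge(k+1)A_1A_2,\qquad B_l\le A_2d-kA_2(A_2-A_1).$$

Therefore

$$A_1\theta\le(k+1)B_l-kB_i\le(k+1)A_2(d-kA_2)\le2kA_2(d-kA_2)\le d^2/2.$$

For one or two forms, (5.2) implies $w=\theta$. From now on there are three forms, $w<\theta$, and $a,b,e$ are defined by (3.1).

**Step 3. Reduction to a rational function of $u$.** Put $(n_1,n_2,n_3)=(b,-a-b,a)$, so that $\sum n_i=\sum B_in_i=0$. Let $\psi=\varphi_1/b$ and $\delta_i=\varphi_i-n_i\psi$. Then

$$\delta_1=0,\qquad\sum\delta_i=p,\qquad\sum B_i\delta_i=\sum B_i\varphi_i.$$

By (5.2), $\operatorname{ord}\delta_i\ge\theta$. Hence $\psi$ and all three forms have order $w$. On $\gamma$ we obtain

$$R:=\prod_i\Bigl(\frac{\varphi_i}{n_i}\Bigr)^{n_i}=\prod_i\Bigl(1+\frac{\delta_i}{n_i\psi}\Bigr)^{n_i}=1+\frac p\psi+O(r^{2(\theta-w)}).$$

So $\operatorname{ord}(R-1)=\theta-w$.

The function $R$ has weight zero. It is therefore a rational function of $u$, namely $\prod g_i^{n_i}$ times a constant and an integer power of $u$. Since $0<\theta-w<\infty$, this function is not constant, $\eta$ is finite, and $R(u_0)=1$. If $N$ is the multiplicity of the zero of $R-1$ at $u_0$, then

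$$\theta=w+N\eta.$$

Let $P$ be the number of distinct zeros and poles of $R$ on the Riemann sphere. The differential $dR/R$ has $P$ simple poles, and hence $P-2$ zeros counted with multiplicity. It vanishes to order $N-1$ at $u_0$. Thus $N\le P-1$.

We claim that there are natural numbers $q,M$ with

$$\theta\le w_0+eM/q,\qquad M\le\ell_1+\ell_2+\ell_3,\qquad w_0\le d'+jd'/2.\tag{5.5}$$

In Case I the three orders (5.4) are equal. Since $a,b$ are coprime, for some $q\in\mathbb N$ we have

$$k_1-k_2=qa,\qquad k_2-k_3=qb,\qquad\eta=e/(qA_1).$$

Put $M=k_1+N$, so that $\theta=w_0+M\eta$. As $P\le2+\sum(\ell_i-k_i)$ and $k_2\ge1$, we get $M\le\sum\ell_i$. Also $\ell_1\ge k_1\ge2$, so (5.3) applies with $n=2$.

In Case II the points $Q_i$ lie on the line $\alpha+\lambda\beta=w_0$ and have weights $B_i$. Hence $Q_2-Q_1=aE$ and $Q_3-Q_2=bE$, where $E=\pm q(\lambda,-1)$ is an integer vector of weight $e$ and $q\in\mathbb N$. This gives $\eta=e/q$. Put $M=N$. One of the points $0,\infty$ is $u_0$, where $R=1$, so $P\le1+\sum\ell_i$. The points $Q_1,Q_3$ allow us to use (5.3) with $n=2$. This proves (5.5).

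**Step 4. A second estimate when $a=b=1$.** Let $L_i$ be the length of the chord cut from $\Delta$ by the line $A_1\alpha+A_2\beta=B_i$, measured in units of the vector $(-A_2,A_1)$. Then $\ell_i\le L_i$. We show that

$$M\le2L_2\qquad\text{if }a=b=1.\tag{5.6}$$

The form $\Psi=\varphi_2^2-4\varphi_1\varphi_3=\varphi_2^2(1-R)$ is not zero. The exponents of $\Psi$ and of $\varphi_2^2$ lie on the chord of $2\Delta$ of weight $2B_2$, whose length is $2L_2$.

In Case I, $u_0$ is a root of the characteristic polynomial of $\Psi$ of multiplicity $2k_2+N=k_1+k_3+N\ge M$. In Case II, the exponents of the terms of least order in $\Psi$ and $\varphi_2^2$ differ by $\pm N(-A_2,A_1)$. Either fact gives (5.6).

**Step 5. If $K=\mathbb R^2$, then $q(a+b)$ is even.** Fix a real $z$. In Case II, consider the curve $(r,zr^\lambda)$. In Case I, consider the curve with $x=r$ and $u=u_0+zr^\eta$ on which $y$ has the same leading term as on $\gamma$.

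In both cases $p=\Pi(z)r^w+o(r^w)$ on this curve, where $\Pi$ is a trinomial whose extreme exponents differ by $q(a+b)$. Since $w<\theta$, the definition of $m_K$ gives $\Pi(z)\ge0$ for all real $z$. So both extreme exponents are even.

**Step 6. Conclusion.** Put

$$A_*=\max(A_1,A_2),\qquad s_i=\frac{B_i-jA_2}{A_*d'},\qquad\varepsilon=\frac e{A_*d'}.$$

In this scale the vertices of $\Delta$ have weights $0,\rho,1$, and the longest chord has length $d'/A_*$. Thus $L_i=d'h(s_i)/A_*$, that is, $eL_i=d'^2\varepsilon h(s_i)$.

By (5.5), (5.6) and Lemma 2, we have $eM/q\le c_K(\rho)d'^2$. Only the case $K=\mathbb R^2$, $a+b=3$ needs a comment: there $q\ge2$ by Step 5, so $S/q\le\frac5{18}<\frac12$.

Finally, $c_K(\rho)\ge\frac12$ gives $c_K(\rho)(d^2-d'^2)\ge jd'$. Therefore

$$\theta\le d'+\tfrac12jd'+c_K(\rho)d'^2\le d+c_K(\rho)d^2.\qquad∎$$

**Remark 2.** Steps 1 and 2 show that $\theta\le d^2/2+d$ for every sum of at most two forms, uniformly in $A$. So the example $(y-x^n)^2+y^{2n}$, whose weights grow with the degree, is asymptotically extremal for two forms. For fixed $A$, three forms give a constant larger than $\frac12$ on the plane exactly when $\frac13<\rho<\frac23$. On the quadrant they also do so when $\rho<\frac1{10}$ or $\rho>\frac9{10}$.

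**Remark 3.** Step 3 works because the two relations (5.2) determine the ratios of three forms up to a small error. For four or more forms this is no longer so, and we do not know the sharp constants.
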